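# Optimal Deterministic Penalty Methods for Bilevel Optimization with Amply Coupled Non-Smooth Lower Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider bilevel optimization (BLO) problems whose strongly convex lower level (LL) contains an arbitrary convex non-smooth term. Existing rates for value-function penalty methods in this setting concern the penalized problem. The function one actually wants to minimize, the hyperobjective, is only locally Lipschitz, and finding stationary points of general Lipschitz functions deterministically takes exponentially many queries. We show that this obstacle disappears under *ample coupling*, a rank condition satisfied when the upper level chooses the reference point of a Tikhonov term. First, the penalty gradient is then within $O(1/\gamma)$ of a Goldstein subgradient of the hyperobjective, where $\gamma$ is the penalty parameter. This holds at every point, with no constraint qualification or strict complementarity. Second, a deterministic penalty method finds a $(\delta,\epsilon)$-Goldstein stationary point in $\widetilde O(\delta^{-1}\epsilon^{-3/2})$ oracle calls for $\delta\le\epsilon$, in any dimension. Third, the resulting $\widetilde O(\epsilon^{-5/2})$ bound at $\delta=\epsilon$ is optimal up to logarithms, even among randomized algorithms. Finally, if the coupling misses a single direction, deterministic algorithms need exponentially many calls, and the penalty can have a spurious stationary point for every $\gamma$.

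## 1 Introduction

In BLO, an upper-level (UL) loss $f(x,y)$ is evaluated at the solution $y^*(x)$ of an LL problem. The goal is to minimize the *hyperobjective* $\varphi(x)=f(x,y^*(x))$. When the LL has constraints or penalties such as the $\ell_1$, total-variation or nuclear norm, $\varphi$ has kinks. The standard target is then a $(\delta,\epsilon)$-Goldstein stationary point: one at which some convex combination of subgradients taken within distance $\delta$ has norm at most $\epsilon$ [4, 5].

There are two ways to approach such problems. *Black-box* methods treat $\varphi$ as a generic Lipschitz function. Given exact hypergradients, they use $O(\delta^{-1}\epsilon^{-3})$ randomized queries [5, 6], which is optimal for zero-respecting methods when $\epsilon\lesssim\delta$ [7]. Without randomization, their cost is exponential in the dimension [8, 9]. *Penalty* methods are deterministic and need no hypergradients. Rey, Marques and Chen [1] developed them for non-smooth LLs, but their rate applies to the penalized problem, which they list as a limitation. It leaves open whether the computed points are stationary for $\varphi$.

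**This paper.** To induce strong convexity, [1, Section 2.3] adds a term $\frac\eta2\|y-x\|^2$ to the LL and lets the UL choose the reference point $x$. We show that this term also determines what the penalty computes. With it, the penalty function is a smoothing of $\varphi$ that preserves Goldstein stationarity and costs two LL solves to evaluate. We isolate the responsible rank condition, determine the oracle complexity under it when $\delta\asymp\epsilon$, and show that it cannot be dropped.

### 1.1 Contributions

- **From penalized to true stationarity.** Under ample coupling, penalty gradients are approximate Goldstein subgradients of $\varphi$ (Theorem 1). In particular, the algorithm of [1] finds stationary points of the original problem (Corollary 1).
- **A deterministic, dimension-free rate.** An accelerated penalty method needs $\widetilde O(\delta^{-1}\epsilon^{-3/2}+\delta^{-1/2}\epsilon^{-2})$ calls and allows convex UL constraints (Theorem 2).
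- **Optimality.** For $\epsilon\le\delta\le1$, every randomized algorithm needs $\widetilde\Omega(\delta^{-1}\epsilon^{-3/2})$ calls (Theorem 3). The complexity at $\delta\asymp\epsilon$ is therefore $\widetilde\Theta(\epsilon^{-5/2})$, strictly between the smooth rate $\epsilon^{-2}$ and the black-box rate $\epsilon^{-4}$.
- **Failure at corank one.** If the UL controls all but one coordinate of the reference point, the deterministic complexity is exponential in the dimension (Theorem 4).

### 1.2 Related work

**Penalty / value-function BLO.** For unconstrained LLs with Lipschitz Hessians, penalty methods find small hypergradients in $\widetilde O(\epsilon^{-2})$ calls [10]. With constraints, [11] compares penalty gradients and hypergradients under regularity assumptions on the LL solution at the point considered. For general non-smooth LLs, the rates of [1, 3] concern penalized or KKT reformulations; see also [2]. Theorem 1 is a non-smooth form of the exchange of mixed derivatives that underlies these methods and equilibrium propagation [14].

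**Non-smooth hyperobjectives.** The closest complexity result is [12]. For linear inequality constraints, it gives randomized bounds of $\widetilde O(n\delta^{-1}\epsilon^{-3})$ in UL dimension $n$, and $\widetilde O(\delta^{-1}\epsilon^{-4})$ given exact multipliers. That work allows $x$-dependent constraints and does not assume ample coupling, so neither problem class contains the other. Asymptotic guarantees for composite LLs appear in [13].

**Rank conditions and techniques.** The word *ample* comes from Dontchev and Rockafellar [15]. Conditions of this type have long been used to derive optimality conditions in the control of variational inequalities [16]. Our outer loop combines subgradient aggregation and bisection [17, 18], acceleration by line search [19], restarts [20], and online-to-nonconvex conversion [6, 21]. The lower bounds build on the chain and random rotations of [22] and on the resisting oracle of [8].

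### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\mathbb B_r(x)$ for a closed ball, and $N_{\mathcal X}$ for the normal cone. A function is $L$-smooth if its gradient is $L$-Lipschitz. The Clarke subdifferential is $\partial\varphi$, and the Goldstein subdifferential is the compact convex set $\partial_\delta\varphi(x):=\operatorname{conv}\bigcup_{x'\in\mathbb B_\delta(x)}\partial\varphi(x')$. Scalar functions act on vectors entrywise. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide logarithmic factors that do not involve the dimensions.

## 2 Problem formulation and preliminaries

### 2.1 Bilevel problem and value-function penalty

Let $\mathcal X\subseteq\mathbb R^n$ be nonempty, closed and convex. The problem is
$$
\min_{x\in\mathcal X}\ \varphi(x):=f(x,y^*(x)),\qquad y^*(x):=\arg\min_{y\in\mathbb R^m}g(x,y),\qquad g(x,y):=g_s(x,y)+h(y).\tag{1}
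$$
The term $h$ collects all non-smooth penalties and constraint indicators. With $v(x):=\min_y g(x,y)$ and $\gamma>0$, define
$$
F_\gamma(x,y):=f(x,y)+\gamma\big(g(x,y)-v(x)\big),\qquad \varphi_\gamma(x):=\min_yF_\gamma(x,y).
$$

**Definition 1 (Goldstein stationarity).** A point $x\in\mathcal X$ is *$(\delta,\epsilon)$-stationary* if $\operatorname{dist}\big(0,\partial_\delta\varphi(x)+N_{\mathcal X}(x)\big)\le\epsilon$.

An *oracle call* returns one of the following:

- the values and gradients of $f$ and $g_s$ at a point;
- the point $\operatorname{prox}_{\beta h}(z)$ and the value of $h$ there, for any chosen $\beta>0$ and $z$;
- a projection onto $\mathcal X$.

We are given $x^0\in\mathcal X$ and $y^0$ with $\varphi(x^0)-\inf_{\mathcal X}\varphi\le\Delta$ and $\|y^0-y^*(x^0)\|\le D_0$.

### 2.2 Standing assumptions

**AS1.** $f$ is $L_f$-smooth on $\mathbb R^n\times\mathbb R^m$, and $\|\nabla_yf\|\le L_c$ with $L_c>0$.

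**AS2.** $g_s$ is $L_g$-smooth on $\mathbb R^n\times\mathbb R^m$ and $\sigma$-strongly convex in $y$. The function $h$ is proper, closed and convex. We set $\kappa:=L_g/\sigma$.

**AS3 (Ample coupling).** The Jacobian $B(x,y)\in\mathbb R^{m\times n}$ of $x\mapsto\nabla_yg_s(x,y)$ exists and is $L_B$-Lipschitz in $(x,y)$. There are a subspace $\mathcal E\subseteq\mathbb R^m$ and $\eta\in(0,L_g]$ such that, at every $(x,y)$, the matrix $B(x,y)$ has range $\mathcal E$, its nonzero singular values are at least $\eta$, and $\nabla_yf(x,y)\in\mathcal E$.

### 2.3 How ample coupling is met

AS3 says that, by moving $x$, the UL can tilt the LL objective in the direction $\nabla_yf$. It places no condition on $h$ or on $\nabla^2_{yy}g_s$. If $g_s(x,y)=g_0(y)+\frac\eta2\|y-x\|^2$, then $B=-\eta I$, and AS3 holds for every $f$. It also holds when the Tikhonov term covers only the block of $y$ on which $f$ depends. Section 7 gives examples.

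## 3 Penalty gradients and the hyperobjective

We first collect the regularity of $\varphi_\gamma$, and then relate its gradient to $\varphi$.

**Lemma 1 (Regularity of the penalty).** *Let AS1–AS2 hold and $\gamma\ge2L_f/\sigma$. Then $y^*$ is $\kappa$-Lipschitz, $F_\gamma(x,\cdot)$ has a unique minimizer $y_\gamma(x)$, and*
$$
\|y_\gamma-y^*\|\le\frac{L_c}{\gamma\sigma},\qquad \varphi-\frac{L_c^2}{2\gamma\sigma}\le\varphi_\gamma\le\varphi .
$$
*Moreover, $\varphi_\gamma$ is $8\kappa L_g\gamma$-smooth, with*
$$
\nabla\varphi_\gamma(x)=\nabla_xf(x,y_\gamma(x))+\gamma\big(\nabla_xg_s(x,y_\gamma(x))-\nabla_xg_s(x,y^*(x))\big).\tag{2}
$$

*Proof.* The function $g_s+f/\gamma$ is $\frac32L_g$-smooth and $\frac\sigma2$-strongly convex in $y$. Strong monotonicity of the optimality conditions shows that $y^*$ is $\kappa$-Lipschitz, $y_\gamma$ is $3\kappa$-Lipschitz, and $\sigma\|y_\gamma-y^*\|\le L_c/\gamma$. Danskin's formula [1, Theorem 1], applied to $g$ and to $g+f/\gamma$, gives (2). Its Lipschitz constant is at most $\gamma L_g[\frac32(1+3\kappa)+1+\kappa]\le8\kappa L_g\gamma$. Finally, $F_\gamma(x,y^*(x))=\varphi(x)$, and $F_\gamma(x,y)\ge\varphi(x)-L_cd+\gamma\sigma d^2/2$ for $d=\|y-y^*(x)\|$. $\square$

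Define
$$
\gamma_0:=\max\Big\{\frac{2L_f}{\sigma},\frac{16\kappa L_BL_c}{\eta^2}\Big\},\qquad \Lambda:=3\kappa^2L_f+\frac{5\kappa L_BL_c}{\sigma}.
$$

**Theorem 1 (Penalty gradients are approximate Goldstein subgradients).** *Let AS1–AS3 hold, let $\gamma\ge\gamma_0$, and set $r:=2L_c/(\eta\gamma)$. For every $x\in\mathbb R^n$,*
$$
\operatorname{dist}\big(\nabla\varphi_\gamma(x),\ \partial_r\varphi(x)\big)\le\Lambda r .
$$

*Proof.* See Appendix A. $\square$

**Remark 1 (Mechanism).** For $g_s=\frac12\|y-x\|^2$ and $f=\langle c,y\rangle$, identity (6) in Appendix A gives
$$
\varphi_\gamma(x)=\int_0^1\varphi(x-tc/\gamma)\,dt .
$$
Averaging a generic Lipschitz function along one segment does not make it smooth. It does so here because $\varphi$ is itself the derivative of a smooth function in the direction of that segment.

**Corollary 1 (Stationary pairs of the penalty).** *Under the hypotheses of Theorem 1, let $x\in\mathcal X$. If $\partial F_\gamma(x,y)+N_{\mathcal X}(x)\times\{0\}$ contains a vector of norm at most $\epsilon'$, then $x$ is $(r,\,4\kappa\epsilon'+\Lambda r)$-stationary.*

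*Proof.* Strong convexity gives $\|y-y_\gamma(x)\|\le2\epsilon'/(\gamma\sigma)$. Hence $\|\nabla_xF_\gamma(x,y)-\nabla\varphi_\gamma(x)\|\le3\kappa\epsilon'$, and Theorem 1 applies. $\square$

By [1, Theorem 5 and Remark 10], the warm-started algorithm of [1] has, within $O(\gamma/\epsilon'^2)$ outer iterations, an iterate whose exact proximal-gradient update is such a pair. Taking $\gamma\asymp1/\delta$ gives $(\delta,\epsilon)$-stationarity in $O(\delta^{-1}\epsilon^{-2})$ outer iterations for $\delta\le\epsilon$.

## 4 Accelerated penalty algorithm

By Theorem 1, it is enough to find a small *average* of penalty gradients at nearby points. Algorithm 1 does this for any $H$-smooth function $\psi$. Given tolerances $\bar\delta,\bar\epsilon>0$, set
$$
K:=\max\Big\{2,\Big\lceil\sqrt{2H\bar\delta/\bar\epsilon}\,\Big\rceil\Big\},\qquad\lambda:=\frac{K\bar\epsilon}{\bar\delta},\qquad\omega:=\frac{\bar\delta\bar\epsilon}{8},\qquad\zeta:=\frac{\omega}{128K^2}.
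$$
The algorithm uses estimates satisfying
$$
|\widehat\psi-\psi|\le\zeta,\qquad\|\widehat\nabla\psi-\nabla\psi\|\le\bar\epsilon/32.\tag{3}
$$

**Algorithm 1: Restarted gradient aggregation.** Start an epoch at the anchor $a=x^0$. An epoch sets $x_0=a$ and $s_0=d_0=0$, and performs the following steps for $k=0,\dots,K-1$.

1. *Line search.* Let $q(t):=\widehat\psi(x_k+td_k)+\omega t$. If $q(1/4)\le q(0)$, set $t_k=1/4$. Otherwise bisect $[t^-,t^+]=[0,1/4]$, maintaining $q(t^-)\le q(0)<q(t^+)$, until $t^+-t^-\le1/(8K^2)$, and set $t_k=t^-$.
2. *Move.* Set $p_k=x_k+t_kd_k$. If $t_0+\dots+t_k\ge1/4$, start a new epoch at $p_k$.
3. *Aggregate.* Set $\xi_k=\widehat\nabla\psi(p_k)$, $s_{k+1}=s_k+\xi_k$, and $d_{k+1}=\operatorname{proj}_{\mathcal X}(a-s_{k+1}/\lambda)-a$.
4. *Correct.* Set $x_{k+1}=p_k+(d_{k+1}-d_k)/K$. If $\|d_{k+1}\|>\bar\delta$, start a new epoch at $x_{k+1}$.

If an epoch completes all $K$ iterations, output $\bar x=a+d_K$.

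**Proposition 1 (Small averaged gradient).** *Let $\psi$ be $H$-smooth with $\psi(x^0)-\inf_{\mathcal X}\psi\le\Delta_\psi$. Algorithm 1 stops within $E:=1+64\Delta_\psi/(\bar\delta\bar\epsilon)$ epochs, each using $O(K\log K)$ estimates. All queries lie in $\mathcal X$, within $3\bar\delta E^{3/2}$ of $x^0$. In the last epoch, $\|p_k-\bar x\|\le2\bar\delta$ for all $k$, and*
$$
\operatorname{dist}\Big(0,\ \frac1K\sum_{k<K}\nabla\psi(p_k)+N_{\mathcal X}(\bar x)\Big)\le2\bar\epsilon .
$$

*Proof.* See Appendix B. $\square$

## 5 Convergence analysis

**Theorem 2 (Deterministic dimension-free rate).** *Let AS1–AS3 hold and $\delta,\epsilon\in(0,1]$. Run Algorithm 1 on $\psi=\varphi_\gamma$ with*
$$
\gamma=\max\Big\{\gamma_0,\frac{4L_c}{\eta\delta},\frac{4L_c\Lambda}{\eta\epsilon}\Big\},\qquad H=8\kappa L_g\gamma,\qquad\bar\delta=\frac\delta4,\qquad\bar\epsilon=\frac\epsilon4 .
$$
*It returns a $(\delta,\epsilon)$-stationary point of (1) after*
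$$
O\Big(\Big(1+\frac{\Delta+\kappa L_c\delta}{\delta\epsilon}\Big)K\log K\Big)
$$
*inexact LL solves, where $K=O\big(1+\sqrt{\kappa L_g\gamma\delta/\epsilon}\big)$. Each solve takes $\widetilde O(\kappa)$ oracle calls. For fixed problem constants, the total number of calls is*
$$
\widetilde O\big(\delta^{-1}\epsilon^{-3/2}+\delta^{-1/2}\epsilon^{-2}\big),
$$
*independently of $n$ and $m$. The first term dominates when $\delta\le\epsilon$.*

*Proof.* The choice of $\gamma$ gives $r\le\delta/2$ and $\Lambda r\le\epsilon/2$. Since $\|p_k-\bar x\|\le\delta/2$, Theorem 1 places every $\nabla\varphi_\gamma(p_k)$ within $\epsilon/2$ of the convex set $\partial_\delta\varphi(\bar x)$. The same holds for their average, so Proposition 1 shows that $\bar x$ is $(\delta,\epsilon)$-stationary. Lemma 1 allows $\Delta_\psi=\Delta+\kappa L_c\delta$.

To obtain (3) at a point $x$, run forward–backward splitting from $y^0$, with stepsize $1/(2L_g)$, on $g(x,\cdot)$ and on $g(x,\cdot)+f(x,\cdot)/\gamma$. Insert the outputs into the definition of $\varphi_\gamma$ and into (2). After $j\ge1$ steps from distance $d$ to the minimizer, the squared distance is at most $(1-\frac1{4\kappa})^jd^2$, and the objective gap is at most $L_g$ times that quantity [23, Theorem 10.29]. Here $d\le D_0+\kappa\|x-x^0\|+L_c/(\gamma\sigma)$, which is polynomially bounded by Proposition 1. The errors in (3) are at most $\gamma$ times the sum of the gaps and $\frac32\gamma L_g$ times the sum of the distances, respectively. Hence $j=\widetilde O(\kappa)$ suffices. $\square$

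*Table 1: Cost of a $(\delta,\epsilon)$-stationary point of the hyperobjective, for $\delta\le\epsilon$.*

| Method | Setting | Deterministic | Cost |
|---|---|---|---|
| [5, 6] | Exact hypergradients given | No | $O(\delta^{-1}\epsilon^{-3})$ |
| [12] | Linear inequalities | No | $\widetilde O(n\delta^{-1}\epsilon^{-3})$ |
| [12] | Linear inequalities, exact multipliers | No | $\widetilde O(\delta^{-1}\epsilon^{-4})$ |
| [1] with Corollary 1 | Any proximable $h$, ample coupling | Yes | $\widetilde O(\delta^{-1}\epsilon^{-2})$ |
| Theorem 2 | Any proximable $h$, ample coupling | Yes | $\widetilde O(\delta^{-1}\epsilon^{-3/2})$ |

## 6 Lower bounds

In this section $\mathcal X=\mathbb R^n$, $x^0=0$ and $y^0=0$. Both constructions specify $h$ through its proximal map.

**Lemma 2 (Prescribing a proximal map).** *Let $W:\mathbb R^m\to\mathbb R$ be $\frac14$-smooth. There is a finite convex function $h_W$ with $\operatorname{prox}_{h_W}(q)=q/2+\nabla W(q)$. The answer to a proximal call $(\beta,z)$ is determined by $q$, $W(q)$ and $\nabla W(q)$, where $q$ is the fixed point of the $\frac12$-contraction*
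$$
q\mapsto\frac2{1+\beta}\big(z-(1-\beta)\nabla W(q)\big).\tag{4}
$$

*Proof.* The function $\Gamma:=\frac14\|\cdot\|^2+W$ is $\frac14$-strongly convex and $\frac34$-smooth. Its conjugate $\Gamma^*$ is therefore differentiable and $\frac43$-strongly convex, so $h_W:=\Gamma^*-\frac12\|\cdot\|^2$ is convex. At $y=\nabla\Gamma(q)$ we have $\nabla h_W(y)=q-y$ and $h_W(y)=\langle q,y\rangle-\Gamma(q)-\frac12\|y\|^2$. Thus $y=\operatorname{prox}_{\beta h_W}(z)$ exactly when $z=y+\beta(q-y)$, which is the fixed-point equation of (4). $\square$

**Theorem 3 (Optimality).** *There are numerical constants $c,C,\epsilon_0>0$ with the following property. For $0<\epsilon\le\epsilon_0$ and $\epsilon\le\delta\le1$, there is a distribution over instances with $g_s=\frac12\|y-x\|^2$ that satisfy AS1–AS3 and $L_f,L_c,\Delta,D_0\le C$. Any randomized algorithm making at most*
$$
\frac{c\,\delta^{-1}\epsilon^{-3/2}}{\log(1/\epsilon)}
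$$
*calls on this distribution returns a $(\delta,\epsilon)$-stationary point with probability at most $1/10$.*

*Proof.* See Appendix C. $\square$

In these instances, one proximal call with $\beta=1$ solves the LL exactly. The bound therefore applies even when exact LL solves have unit cost.

**Theorem 4 (One uncontrolled coordinate).** *Let $m=n+1$, $g_s(x,y)=\frac12\|y-(x,0)\|^2$ and $f(x,y)=8y_m$. These data satisfy AS1–AS3 except for the inclusion $\nabla_yf\in\mathcal E$.*

*(a) For every deterministic algorithm making at most $e^{n/16}-2$ calls, there is a convex $h$ with $\Delta=1$ and $D_0=0$ such that the output is not $(\delta,\epsilon)$-stationary for any $\delta<1$ and $\epsilon<1/3$.*

*(b) For $n=1$, there is a convex $h$ such that $\varphi(x)=\max\{x,-1\}$ and yet $\nabla\varphi_\gamma(0)=0$ for every $\gamma>0$.*

*Proof.* See Appendix D. $\square$

## 7 Representative instances

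### 7.1 Example I: robust regression

In [1, Section 7.1], $y=(w,o)$, $h=\nu\|o\|_1$, and $g_s=\frac12\|b-Aw-o\|^2+\frac\eta2\|w-x\|^2$. The validation loss depends only on $w$, so AS3 holds with $\mathcal E=\{(w,0)\}$.

A quadratic validation loss has an unbounded gradient. When $\mathcal X$ is bounded, we may replace it by a Huber loss with a large threshold. This enforces AS1 and leaves $\varphi$ unchanged within distance $2$ of $\mathcal X$, so Theorem 2 applies to the original hyperobjective.

### 7.2 Example II: fused Lasso

In [1, Section 7.2], $h$ is the sum of an $\ell_1$ penalty and a one-dimensional total-variation penalty, and $B=-\eta I$. The joint proximal map is total-variation denoising followed by soft-thresholding [24]. Theorem 2 applies with the same treatment of the loss.

### 7.3 Further instances

AS3 holds when the UL sets the linear cost of a strongly convex program, that is, $g_s=g_0(y)+\langle x,y\rangle$. This includes pricing models and discretized obstacle problems with distributed control. It also holds when the UL chooses the responses in $g_s=\frac12\|Ay-x\|^2$ and $A$ has full column rank. In each case $h$ may be non-polyhedral, such as a nuclear norm or a semidefinite constraint.

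## 8 Concluding remarks

Under ample coupling, the value-function penalty certifies stationarity of the original non-smooth bilevel problem. It leads to a deterministic method that is optimal up to logarithms when $\delta\asymp\epsilon$. Losing control of one coordinate changes the deterministic complexity from dimension-free to exponential.

**Limitations.** The bounds do not match when $\delta$ and $\epsilon$ have different orders, and we have not optimized the dependence on $\kappa$. The term $h$ must not depend on $x$. Call counts assume access to the proximal map of all of $h$; otherwise Theorem 2 bounds the number of inexact LL solves. AS3 generally fails when one reference point is shared by several tasks.

**Future work.** The main remaining questions are the complexity for $\delta\not\asymp\epsilon$, the stochastic setting, and the case of a small number of tasks with a shared reference point.

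## A Proof of Theorem 1

Fix $x$. Write $\bar y=y^*(x)$, $y_\gamma=y_\gamma(x)$, $B=B(x,\bar y)$, and $(a,c)=\nabla f(x,y_\gamma)$. Note that $L_c/\gamma=\eta r/2$ and $L_c/(\gamma\sigma)\le\kappa r/2$.

**Step 1: the tilted lower level.** Let $V(u):=\min_y\{g(x,y)+\langle u,y\rangle\}$, with minimizer $P(u)$. By strong convexity, $V$ is differentiable, $\nabla V=P$, and $P$ is $1/\sigma$-Lipschitz. Comparing optimality conditions gives
$$
\bar y=P(0),\qquad y_\gamma=P(c/\gamma),\qquad y^*(x')=P(U(x')),\tag{5}
$$
where $U(x'):=\nabla_yg_s(x',y^*(x'))-\nabla_yg_s(x,y^*(x'))$. For every $q\in\mathbb R^m$,
$$
\int_0^1\langle c,P(tc/\gamma+q)\rangle\,dt=\gamma\big(V(c/\gamma+q)-V(q)\big).\tag{6}
$$

**Step 2: realizing a tilt by moving $x$.** We have $U(x')=\bar B(x')(x'-x)$, where
$$
\bar B(x'):=\int_0^1B\big(x+t(x'-x),y^*(x')\big)\,dt .
$$
The map $\bar B$ is $2\kappa L_B$-Lipschitz and $\bar B(x)=B$. Set $\theta:=4\kappa L_Br$. Since $\gamma\ge\gamma_0$, we have $\theta\le\eta/2$. On $\mathbb B_r(x)$, the remainder $\mathcal R(x'):=U(x')-B(x'-x)$ takes values in $\mathcal E$, is $\theta$-Lipschitz, and has norm at most $\theta r/2$.

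Fix $t\in[0,1]$ and let $u=tc/\gamma\in\mathcal E$. The pseudoinverse satisfies $\|B^+\|\le1/\eta$, so $x'\mapsto x+B^+(u-\mathcal R(x'))$ is a $\frac12$-contraction from $\mathbb B_r(x)$ into $\mathbb B_{3r/4}(x)$. Because $BB^+$ is the identity on $\mathcal E$, its fixed point $x_t$ satisfies $U(x_t)=u$. By (5), for every unit vector $w$ and $0<s\le r/4$,
$$
y^*(x_t)=P(u),\qquad\|y^*(x_t+sw)-P(u+sBw)\|\le\theta s/\sigma.\tag{7}
$$

**Step 3: difference quotients.** Let $S(w):=\max\{\langle\xi,w\rangle:\xi\in\partial_r\varphi(x)\}$. Lebourg's mean-value theorem [25, Theorem 2.3.7] gives $\varphi(x_t+sw)-\varphi(x_t)\le sS(w)$.

Expand $f$ to first order at $(x_t,P(u))$. The increment of its argument has norm at most $2\kappa s$. Also $\|\nabla f(x_t,P(u))-(a,c)\|\le L_f(r+\kappa r/2)\le\frac32\kappa L_fr$. With (7), this yields
$$
S(w)\ge\langle a,w\rangle+\frac{\langle c,P(u+sBw)-P(u)\rangle}{s}-3\kappa^2L_fr-\frac{L_c\theta}\sigma-2\kappa^2L_fs .
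$$
The point $x_t$ no longer appears. Integrate over $t$ using (6), and let $s\to0$:
$$
S(w)\ge\big\langle a+\gamma B^\top(y_\gamma-\bar y),w\big\rangle-3\kappa^2L_fr-\frac{4\kappa L_BL_c}\sigma r.\tag{8}
$$

**Step 4: comparison with the penalty gradient.** Write $g_s(x',y_\gamma)-g_s(x',\bar y)$ as a line integral of $\nabla_yg_s(x',\cdot)$ and differentiate at $x'=x$. By (2),
$$
\nabla\varphi_\gamma(x)=a+\gamma\int_0^1B\big(x,\bar y+t(y_\gamma-\bar y)\big)^\top(y_\gamma-\bar y)\,dt .
$$
This differs from $a+\gamma B^\top(y_\gamma-\bar y)$ by at most $\frac{\gamma L_B}2\|y_\gamma-\bar y\|^2\le\kappa L_BL_cr/(4\sigma)$. Thus (8) gives $\langle\nabla\varphi_\gamma(x),w\rangle\le S(w)+\Lambda r$ for all unit $w$. Since $S$ is the support function of $\partial_r\varphi(x)$, the theorem follows. $\square$

## B Proof of Proposition 1

Consider one epoch. Whenever iteration $k$ begins, $\|d_k\|\le\bar\delta$ and $\sum_{j<k}t_j<1/4$. The choice of $K$ gives $H/K\le\lambda/2$ and $H\bar\delta^2\le4K^2\omega$.

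**Step 1: feasibility.** By induction, $x_k=a+\sum_{j<k}t_jd_j+d_k/K$. For every iterate and trial point, the coefficients of the $d_j$ are nonnegative and sum to at most $\frac12+\frac1K\le1$. Since $a$ and all $a+d_j$ belong to $\mathcal X$, so do these points. Also, $p_k$ and all trial points are within $\bar\delta$ of $a$.

**Step 2: the line search.** From $q(t_k)\le q(0)$ we get
$$
\psi(p_k)\le\psi(x_k)-\omega t_k+2\zeta.\tag{9}
$$
If the aggregation step is reached, bisection took place. Its final interval has length $\ell\in(\frac1{16K^2},\frac1{8K^2}]$, and $q(t_k+\ell)>q(t_k)$. Smoothness and (3) give
$$
\langle\xi_k,d_k\rangle\ge-\omega-\frac{2\zeta}\ell-\frac{H\ell\bar\delta^2}2-\frac{\bar\epsilon\bar\delta}{32}\ge-2\omega,\tag{10}
$$
because each of the three fractions is at most $\omega/4$.

**Step 3: the correction.** Let $u_k:=d_{k+1}-d_k$ and $\pi_k:=-\langle\xi_k,u_k\rangle-\frac\lambda2\|u_k\|^2$. Firm nonexpansiveness of the projection gives $\pi_k\ge\frac\lambda2\|u_k\|^2\ge0$. Young's inequality gives $\frac{\bar\epsilon}{32}\|u_k\|\le\frac\lambda4\|u_k\|^2+K\zeta$. Hence
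$$
\psi(x_{k+1})-\psi(p_k)\le\frac1K\Big(\langle\xi_k,u_k\rangle+\frac{\bar\epsilon}{32}\|u_k\|+\frac\lambda4\|u_k\|^2\Big)\le-\frac{\pi_k}K+\zeta.\tag{11}
$$
The error terms in (9) and (11) total at most $3K\zeta\le\omega/32$ per epoch.

**Step 4: every restart makes progress.** If the restart is caused by $\sum_jt_j\ge1/4$, then (9) and (11) show that $\psi$ has decreased by at least $\omega/4-\omega/32$.

Suppose instead that $\|d_{k+1}\|>\bar\delta$. The vector $d_j$ minimizes $\langle s_j,d\rangle+\frac\lambda2\|d\|^2$ over $\mathcal X-a$. Call the minimum $m_j$, so that $m_0=0$. Strong convexity and (10) give
$$
m_{j+1}\ge m_j+\frac\lambda2\|u_j\|^2+\langle\xi_j,d_{j+1}\rangle=m_j-\pi_j+\langle\xi_j,d_j\rangle\ge m_j-\pi_j-2\omega .
$$
Comparison with $d=0$ gives $m_{k+1}\le-\frac\lambda2\|d_{k+1}\|^2<-4K\omega$. Therefore $\sum_{j\le k}\pi_j\ge2K\omega$, and $\psi$ has decreased by at least $2\omega-\omega/32$.

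In both cases the decrease is at least $\omega/8$, so there are at most $E$ epochs. Moreover, (9) and (11) imply $\frac\lambda{2K}\|u_k\|^2\le\Delta_\psi+\omega$, so $\|u_k\|\le\bar\delta\sqrt E$. With Step 1, this bounds the distance of all queries from $x^0$ as claimed.

**Step 5: the output.** The projection defining $\bar x$ gives $-s_K-\lambda d_K\in N_{\mathcal X}(\bar x)$. Thus $\operatorname{dist}(0,s_K/K+N_{\mathcal X}(\bar x))\le\lambda\bar\delta/K=\bar\epsilon$. Replacing each $\xi_k$ by $\nabla\psi(p_k)$ adds at most $\bar\epsilon/32$. Both $p_k$ and $\bar x$ are within $\bar\delta$ of $a$. $\square$

## C Proof of Theorem 3

We construct a function whose coordinates must be discovered one at a time, and which has no Goldstein stationary point until nearly all are known. We then realize it as a hyperobjective.

Let $c_0:=10^{-4}$ and
$$
N:=\big\lfloor\sqrt{c_0/\epsilon}\big\rfloor,\qquad T:=\Big\lfloor\frac{c_0^2N^3}{4\delta}\Big\rfloor,\qquad\mu:=N^{-5/2},\qquad\tau:=N^{-5},\qquad R:=N^7 .
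$$
For small $\epsilon_0$, the integer $N$ exceeds any required numerical constant. We have $\epsilon\le c_0N^{-2}\le4\epsilon$, $N^2\le T\le N^5$, and $T\asymp\delta^{-1}\epsilon^{-3/2}$. All implied constants below are numerical.

For $z\in\mathbb R^T$, set $z_0:=1$, $w_i:=z_{i-1}-z_i$ for $1\le i\le T$, and $w_{T+1}:=0$. Then $w=D(z-\mathbf 1)$ for a matrix $D$ with $\|D\|\le2$ and $(D^\top w)_i=w_{i+1}-w_i$. Define
$$
b(t):=\operatorname{sign}(1-t)\min\{|t|,|1-t|,N\},\qquad\tilde b(t):=b(t)+\frac\tau\mu(1-t).
$$
These functions are $1$- and $2$-Lipschitz, respectively. They satisfy $(1-t)\tilde b(t)\ge0$ and $|\tilde b|\ge|b|$.

### C.1 A chain without early stationary points

**Lemma 3 (Residual bound).** *Let $\alpha\ge1$ and $e:=\alpha D^\top w-\tilde b(z)$. If $\min_iz_i\le1/3$, then $\|e\|>\alpha^{1/4}/240$.*

*Proof.* Let $\ell:=\lceil\sqrt\alpha\rceil$, so that $\ell^2/4\le\alpha\le\ell^2$. Suppose $\|e\|\le\sqrt\ell/240$. Summing coordinates and using Cauchy–Schwarz gives, for $1\le i\le i+q\le T+1$,
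$$
\alpha(w_{i+q}-w_i)\ge\sum_{l=i}^{i+q-1}\tilde b(z_l)-\frac{\sqrt{\ell q}}{240}.\tag{12}
$$
Call $i\le T$ *steep* if $z_i\le2/3$ and $w_i\ge1/(6\ell)$.

We first show that a steep index exists. Let $k$ be the first index with $z_k\le1/3$, and let $j\ge0$ be the last index before $k$ with $z_j>2/3$. If no index in $(j,k]$ is steep, then $q:=k-j-1\ge2\ell$. We have $w_{j+1}>0$, and $\tilde b(z_l)\ge1/3$ for $j<l<k$. So (12) gives $\alpha w_k\ge q/4\ge\ell/2$. Then $k$ is steep, a contradiction.

Let $i$ be the last steep index. We claim that, for $0\le q\le24\ell$,
$$
i+q\le T,\qquad w_{i+q}\ge\frac1{12\ell},\qquad z_{i+q}\le\frac23-\frac q{12\ell}.
$$
This holds for $q=0$. If it holds below $q$, the sum in (12) is nonnegative, so $w_{i+q}\ge\frac1{6\ell}-\frac{5\ell}{240\alpha}\ge\frac1{12\ell}$. Since $w_{T+1}=0$, we get $i+q\le T$, and the bound on $z_{i+q}$ follows.

For $12\ell\le q\le24\ell$ we now have $z_{i+q}\le-1/3$, hence $\tilde b(z_{i+q})\ge1/3$. By (12), $\alpha(w_{i+24\ell}-w_i)\ge4\ell-5\ell/240>0$. So $i+24\ell$ is steep, contradicting the choice of $i$. $\square$

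Let $S$ denote soft-thresholding at level $\tau$. The function $\Upsilon(t):=-\int_0^tb(S(t'))\,dt'$ vanishes on $[-\tau,\tau]$ and is at least $-1/4$. For $(u,z)\in\mathbb R\times\mathbb R^T$, define
$$
\rho:=\sqrt{N+u^2+\|S(w)\|^2},\qquad M:=u\rho,\qquad\Phi:=\partial_uM+\mu\sum_{i=1}^T\Upsilon(z_i)+\frac\tau2\big(u^2+\|z\|^2\big).
$$
Here $\partial_uM=\rho+u^2/\rho$ and $\nabla_zM=(u/\rho)D^\top S(w)$.

The function $M$ is $O(1)$-smooth. Indeed, for a unit vector $v$, the Hessian of $\xi\mapsto\langle v,\xi\rangle\|\xi\|$ has norm at most $3$. The gradient $\nabla M$ is a linear image, of norm at most $2$, of this function's gradient evaluated at the $2$-Lipschitz map $(u,z)\mapsto(u,\sqrt N,S(w))$.

The function $\Phi$ is continuously differentiable. With $\vartheta:=u/\rho$ and $a:=(1-\vartheta^2)/\rho$,
$$
\partial_u\Phi=3\vartheta-\vartheta^3+\tau u,\qquad\nabla_z\Phi=aD^\top S(w)-\mu b(S(z))+\tau z.\tag{13}
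$$

**Lemma 4 (No early stationary point).** *If the last $N$ coordinates of $z$ are at most $1/6$, then $(u,z)$ is not $(c_0\sqrt N,c_0N^{-2})$-stationary for $\Phi$.*

*Proof.* Suppose that a convex combination $\sum_l\lambda_l\nabla\Phi(u^l,z^l)$, over points within $c_0\sqrt N$ of $(u,z)$, has norm at most $c_0N^{-2}=c_0\mu\sqrt N$.

**Step 1: the variable $u$.** The function $\vartheta$ is $2/\sqrt N$-Lipschitz, so the values $\vartheta^l$ differ by at most $4c_0$. If some $|\vartheta^l|>1/2$, then by (13) all the numbers $\partial_u\Phi(u^l,z^l)$ have the same sign and magnitude at least $1/2$. This is impossible. Hence, for every $l$,
$$
\frac1{\sqrt N}\ge a^l=\frac{(1-(\vartheta^l)^2)^{3/2}}{\sqrt{N+\|S(w^l)\|^2}}\ge\frac{0.64}{\sqrt N+\|w^l\|}.
$$

**Step 2: reduction to one point.** Let $\bar a:=\sum_l\lambda_la^l$, $\bar z:=\sum_l\lambda_la^lz^l/\bar a$, and $\bar w:=D(\bar z-\mathbf 1)$. Then $\|\bar z-z\|\le c_0\sqrt N$ and $\|w^l-\bar w\|\le4c_0\sqrt N$. Therefore
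$$
\bar a\ge\frac1{2(\sqrt N+\|\bar w\|)}.\tag{14}
$$
Since $\tau\sqrt T\le\mu$, the vector $\nabla_z\Phi$ is within $4\mu$ of $aD^\top w-\mu\tilde b(z)$ at every point. Also $\sum_l\lambda_la^lw^l=\bar a\bar w$ and $\|\tilde b(z^l)-\tilde b(\bar z)\|\le4c_0\sqrt N$. With $\alpha:=\bar a/\mu$ and $e:=\alpha D^\top\bar w-\tilde b(\bar z)$, we obtain
$$
\|e\|\le5c_0\sqrt N+4\le6c_0\sqrt N.\tag{15}
$$

**Step 3: $\alpha$ is large.** Taking the inner product of $e$ with $\bar z-\mathbf 1$ gives
$$
\alpha\|\bar w\|^2\le\sum_i\big(|e_i|-|b(\bar z_i)|\big)\,|\bar z_i-1| .
$$
A positive term requires $|b(\bar z_i)|<|e_i|<N$, and then $|\bar z_i-1|\le1+|e_i|$. The sum is therefore at most $\|e\|(\sqrt T+\|e\|)\le2\|e\|/\mu$. So $\bar a\|\bar w\|^2\le12c_0\sqrt N$. By (14), this forces $\|\bar w\|\le\sqrt N$, and hence $\alpha\ge N^2/4$.

One of the last $N$ coordinates of $\bar z$ is at most $1/6+c_0\le1/3$. Lemma 3 now gives $\|e\|>\sqrt N/340$, contradicting (15). $\square$

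### C.2 The bilevel instance

**Step 1: random embedding.** Let $n=m=N^{25}$. Draw orthonormal vectors $o_1,\dots,o_T\in\mathbb R^n$ uniformly among those with zero first coordinate. Set $Ap:=(p_1,\langle o_1,p\rangle,\dots,\langle o_T,p\rangle)$.

Fix a smooth nondecreasing function $\phi$ with $\phi(t)=t$ for $t\le2$ and $\phi(t)=3$ for $t\ge4$. The map $\chi(p):=R\,\phi(\|p\|/R)\,p/\|p\|$, with $\chi(0):=0$, is the identity on $\mathbb B_{2R}(0)$ and is bounded by $3R$. It is $O(1)$-Lipschitz, and its Jacobian is $O(1/R)$-Lipschitz. Writing $(u,z)=A\chi(p)$, define
$$
W(p):=M(u,z),\qquad Q(p):=\mu\sum_i\Upsilon(z_i),\qquad\Psi(p):=\partial_1W(p)+Q(p)+\frac\tau2\|p\|^2 .
$$
On the range of $A\chi$ we have $\|\nabla M\|=O(R)$ and $\|b(S(z))\|\le\min\{3R,N\sqrt T\}$. By the chain rule:

- $W$ is $C_1$-smooth for a numerical constant $C_1\ge1$, and $\|\nabla W\|=O(R)$;
- $Q$ is $O(\mu)$-smooth and $O(N)$-Lipschitz.

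**Step 2: stationary points and initial gap.** The function $\partial_1W+Q$ is $O(N)$-Lipschitz, whereas $\tau R=N^2$. So for $\|p\|\ge R$ the quadratic term dominates: $\Psi(p)\ge\Psi(0)$, and $p$ is not $(c_0\sqrt N,c_0N^{-2})$-stationary.

For $\|p\|<2R$ we have $A\nabla\Psi(p)=\nabla\Phi(Ap)$, and $A$ has orthonormal rows. Combining the two regions with Lemma 4 gives the following statement.

$(\ast)$ *If $|\langle o_i,\chi(p)\rangle|\le1/6$ for all $i>T-N$, then $p$ is not $(c_0\sqrt N,c_0N^{-2})$-stationary for $\Psi$.*

On $\mathbb B_R(0)$ we have $\Psi\ge\sqrt N-\mu T/4$, while $\Psi(0)\le\sqrt{N+1}$. Since $T\ge N^2$, it follows that $\Psi(0)-\inf\Psi\le\mu T$.

**Step 3: scaling.** Let $s:=\delta/(c_0\sqrt N)$. Take $h$ from Lemma 2, applied to the $\frac14$-smooth function $x\mapsto s^2W(x/s)/(4C_1)$. Set $g_s=\frac12\|y-x\|^2$ and
$$
f(x,y):=4C_1\Big(y_1-\frac{x_1}2\Big)+sQ(x/s)+\frac\tau{2s}\|x\|^2 .
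$$
Then $y^*(x)=x/2+s\nabla W(x/s)/(4C_1)$, and so $\varphi(x)=s\Psi(x/s)$. The constants are
$$
L_c=4C_1,\qquad L_f=O(\mu/s)=O(\epsilon/\delta),\qquad\Delta=s\mu T\le1,\qquad D_0=O(s\sqrt N),
$$
all of which are $O(1)$. If $x$ is $(\delta,\epsilon)$-stationary for $\varphi$, then $x/s$ is $(c_0\sqrt N,c_0N^{-2})$-stationary for $\Psi$.

**Step 4: simulating the oracle.** Let $r_0:=\tau/(4\operatorname{Lip}\chi)$. A *probe* at $p$ reveals $W$ and $Q$ on $\mathbb B_{r_0}(p)$. A first-order call needs one probe.

For a proximal call $(\beta,z)$, iterate (4) in the variable $p=q/s$, starting from $2z/((1+\beta)s)$. This point is within $O(R)$ of the fixed point, because $\|\nabla W\|=O(R)$. After $O(\log N)$ probes, the iterate is within $r_0/2$ of the fixed point. One more probe identifies the fixed point exactly and, by Lemma 2, determines the answer.

Treat the scaled output as a final probe. For $c$ small enough, any algorithm as in the theorem becomes an algorithm with at most $T-N$ probes.

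**Step 5: each probe reveals one direction.** Fix the algorithm's random seed. Run it against modified answers, in which probe number $t$ is answered with $o_{t+1},\dots,o_T$ replaced by zero. If the answers are inconsistent, let it continue arbitrarily within its probe budget. The location $p^t$ of probe $t$ then depends only on $o_1,\dots,o_{t-1}$.

Given these vectors, each $o_i$ with $i\ge t$ is uniform on the unit sphere of a subspace of dimension at least $n-T$. A uniform unit vector $o\in\mathbb R^k$ satisfies, for every fixed vector $v$ and $\theta>0$,
$$
\mathbb P\big(|\langle o,v\rangle|>\theta\|v\|\big)\le2e^{-k\theta^2/2}.\tag{16}
$$
Hence, outside an event of probability at most $2T^2\exp\big(-(n-T)\tau^2/(288R^2)\big)\le1/10$,
$$
|\langle o_i,\chi(p^t)\rangle|\le\tau/4\qquad\text{for all }t\text{ and all }i\ge t .
$$
When this holds, $|z_i|\le\tau/2$ throughout $\mathbb B_{r_0}(p^t)$ for all $i\ge t$. So $S(w_i)=0$ and $\Upsilon(z_i)=0$ for $i>t$, in both the true and the modified functions. The two sets of answers agree, and therefore so do the two runs. The output is probe number $t\le T-N$, so it is not stationary by $(\ast)$. Averaging over the seed completes the proof. $\square$

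## D Proof of Theorem 4

We use the following extension theorem [26, 27]. Let $\mathcal Z\subseteq\mathbb R^m$, $L>0$, $F:\mathcal Z\to\mathbb R$ and $G:\mathcal Z\to\mathbb R^m$. Suppose that, for all $a,b\in\mathcal Z$,
$$
F(b)-F(a)\le\tfrac12\langle G(a)+G(b),b-a\rangle+\tfrac L4\|a-b\|^2-\tfrac1{4L}\|G(a)-G(b)\|^2.\tag{17}
$$
Then some $L$-smooth function on $\mathbb R^m$ has values $F$ and gradients $G$ on $\mathcal Z$.

**Step 1: hiding a hyperobjective.** Let $\phi:\mathbb R^n\to\mathbb R$ be $1$-Lipschitz and vanish on a set $\mathcal S$. On $\mathcal Z:=(\mathbb R^n\times\{0\})\cup(\mathcal S\times\mathbb R)$, put $F:=0$ and $G(x,u):=(0,\phi(x))$.

For $a=(x,u)$ and $b=(x',u')$ in $\mathcal Z$,
$$
|\langle G(a)+G(b),b-a\rangle|\le\|x-x'\|\,|u-u'|,\qquad\|G(a)-G(b)\|\le\|x-x'\| .
$$
The first inequality holds because either $u=u'=0$, or one of $\phi(x),\phi(x')$ is zero. So (17) holds with $L=2$.

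Let $W$ be one eighth of the extension, and take $h=h_W$ from Lemma 2. Then $y^*(x)=(x/2,\phi(x)/8)$, so $\varphi=\phi$. Moreover, $W$ and $\nabla W$ vanish on $\mathcal S\times\mathbb R$.

**Step 2: part (b).** Take $\phi(x)=\max\{x,-1\}$ and $\mathcal S=\{0\}$. For every $\gamma>0$, we have $y_\gamma(0)=\operatorname{prox}_h(0,-8/\gamma)=(0,-4/\gamma)$ and $y^*(0)=(0,0)$. Their first coordinates agree, so (2) gives $\nabla\varphi_\gamma(0)=0$.

**Step 3: part (a).** Run the algorithm on the instance with $W=0$. Let $\mathcal S$ consist of the origin, the output $\bar x$, and the first $n$ coordinates of the fixed point of (4) for each proximal call. Then $|\mathcal S|\le e^{n/16}$.

As in [8], we choose a direction poorly aligned with all differences of these points. By (16) and a union bound over pairs, there is a unit vector $w$ with $|\langle w,p-p'\rangle|\le\frac12\|p-p'\|$ for all $p,p'\in\mathcal S$. Define
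$$
\ell(x):=\min_{p\in\mathcal S}\Big\{\tfrac13\|x-p\|+\tfrac23\langle w,x-p\rangle\Big\},\qquad\phi:=\max\{\ell,-1\}.
$$
Both functions are $1$-Lipschitz and vanish on $\mathcal S$. Also, $\ell(x+tw)\ge\ell(x)+t/3$ for all $x$ and all $t\ge0$.

Apply Step 1 to this $\phi$. The resulting instance has $\Delta=1$ and $D_0=0$. Its $W$ and $\nabla W$ vanish at every recorded fixed point, so by Lemma 2 the algorithm receives the same answers and again outputs $\bar x$. On the open unit ball around $\bar x$ we have $\varphi=\ell$. Hence, for $\delta<1$, every $\xi\in\partial_\delta\varphi(\bar x)$ satisfies $\|\xi\|\ge\langle\xi,w\rangle\ge1/3$. $\square$
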